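# The exact statistical query threshold for utility-weighted robust multicategory margin classification

Claude

*Autonomous unpublished manuscript*

The weighted robust support vector machine seeks the large margin linear classifier of highest expected utility, but its criterion is nonconvex. We ask how closely this classifier can be matched under an arbitrary distribution of labels and bounded inputs. The cost of learning must be polynomial in the dimension and the number of classes, with a degree that does not depend on the margin. In the statistical query model, we answer this question for every family of utility matrices that has entries in $[0,1]$ and is closed under deleting classes. The infimum of the attainable regrets is an explicit limit of values of linear programs. Every larger regret is attained by a randomized rule, based on a probability estimate that is trained without the utility matrix in time exponential in the inverse margin. The threshold is zero for equal misclassification costs. It stays zero when one cost is lowered, and it becomes positive when one cost is raised.

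**Keywords and phrases:** Agnostic learning, Large margin, Multicategory classification, Statistical query, Utility.

## 1. INTRODUCTION

Many classification problems involve a large number of classes, unreliable labels, and errors of unequal importance. Large margin methods have been adapted to each of these features. Shen et al. (2003) and Liu and Shen (2006) used a bounded loss in ψ-learning to limit the effect of outliers. Wu and Liu (2007) obtained the robust support vector machine (RSVM) by truncating the hinge loss, and Liu et al. (2010) extended it to a general utility matrix.

The last of these papers leaves three matters unsettled. Its difference convex algorithm finds only a local solution. Its utility matrix must be chosen before training. Finally, costs and utilities lead to quite different optimization problems, although they define the same Bayes rule. This raises the question of whether some weightings make the learning problem itself harder.

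For two classes, Shalev-Shwartz et al. (2011) showed that the best classifier with margin $\gamma$ can be matched, under any distribution, in time exponential in roughly $1/\gamma$. With $k$ classes, the available techniques put the margin in the exponent of $k$. This is true of random projection (Arriaga and Vempala, 2006). It is also true of the Chebyshev-type approximations used for noiseless intersections of halfspaces and for bandit classification (Klivans and Servedio, 2008; Goel and Klivans, 2019; Beygelzimer et al., 2019). Patel and Vempala (2026) learn noiseless intersections at a cost exponential in about the square root of the dimension. Recent polynomial time methods for robust multicategory learning restrict the input distribution (Adhikari and Zeng, 2026; Diakonikolas et al., 2026a,b). Without a margin, even random label noise can be hard for statistical query algorithms (Diakonikolas et al., 2025).

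In this paper, we determine when the margin can be removed from the exponent of $k$. We attach to a utility matrix $U$ a nonincreasing sequence of defects $\Delta_K(U)$. For a family of matrices closed under deleting classes, their limiting value is the exact threshold for the regret of statistical query algorithms. Any fixed regret above it is attained in time polynomial in $k$, the dimension and $2^{1/\gamma}$. Below it, the exponent of $k$ must grow at least like $\gamma^{-2/3}/\log(1/\gamma)$.

To our knowledge, the upper bound is new even for equal costs. It also does not require the utility matrix during training, so the fitted probabilities form an omnipredictor in the sense of Gopalan et al. (2022a), with a randomized decision rule. General multicategory omnipredictors cover other losses, but use a sample size exponential in $k$ (Hu et al., 2026).

Section 2 reviews the framework. Section 3 states the main results, and Section 4 presents the algorithm. Section 5 computes the threshold in four examples, and Section 6 contains some discussion. Proofs are collected in the Appendix.

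## 2. ROBUST CLASSIFICATION WITH UTILITIES

### 2.1 General framework

Let $S$ be the Euclidean unit ball of $\mathbb R^d$, let $[k]=\{1,\dots,k\}$ with $k\ge2$, and let $\mathcal P_k$ be the set of probability vectors on $[k]$. The pair $(X,Y)$ has an arbitrary unknown distribution on $S\times[k]$. A utility matrix $U\in[0,1]^{k\times k}$ pays $U_{yj}$ for assigning class $j$ to an observation with label $y$. A classifier $\phi$ may be nonlinear and randomized, and its expected utility is $E[U_{Y\phi(X)}]$.

Let $\mathcal F$ consist of all $\mathbf f=(f_1,\dots,f_k)$ with $f_j(x)=w_j^Tx+b_j$, $\|w_j\|\le1$ and $b_j\in\mathbb R$. The generalized functional margin of class $j$ is
$$g_j(x)=f_j(x)-\max_{l\ne j}f_l(x).$$
At most one $g_j(x)$ is positive. For $\gamma\in(0,1]$, our benchmark is
$$\mathrm{OPT}_\gamma(U)=\sup_{\mathbf f\in\mathcal F}E\Big[\sum_{j=1}^kU_{Yj}\,I(g_j(X)\ge\gamma)\Big].\tag{1}$$
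The *regret* of $\phi$ is $\mathrm{OPT}_\gamma(U)-E[U_{Y\phi(X)}]$. When $U$ is the identity, it is the error rate of $\phi$ minus the least $\gamma$-margin error rate over $\mathcal F$.

### 2.2 Weighted robust SVM

The truncated hinge loss is $T_s(u)=\min\{(1-u)_+,1-s\}$ with $s\le0$. The weighted RSVM minimizes an empirical version of $E[\sum_jU_{Yj}T_s(g_j(X))]$ with a norm penalty. Liu et al. (2010) showed that this loss is Fisher consistent for $s\in[-1/(k-1),0]$, and they recommended the left endpoint. The right endpoint gives ψ-learning.

Put $\omega_s=1-T_s/(1-s)$. Over coefficient vectors of norm at most $1/\gamma$, the global optimum of the population criterion, on the utility scale, is
$$\mathrm{OPT}_{\gamma,s}(U)=\sup_{\mathbf f\in\mathcal F}E\Big[\sum_{j=1}^kU_{Yj}\,\omega_s(g_j(X)/\gamma)\Big].\tag{2}$$
We work with (1) and return to (2) in Section 3.3.

### 2.3 Statistical query algorithms

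A statistical query (SQ) algorithm (Kearns, 1998) adaptively submits functions $\Psi:S\times[k]\to[-1,1]$. For each one it receives $E[\Psi(X,Y)]$ up to a stated tolerance. It has *complexity* $T$ if it makes at most $T$ queries, each with tolerance at least $1/T$. It may be randomized, and its guarantee must hold for all admissible answers. The model includes the usual gradient methods for convex problems (Feldman et al., 2017). Our lower bounds allow unlimited computation between queries.

## 3. THE REGRET THRESHOLD

### 3.1 Challenge with many classes

A random projection to $O(\gamma^{-2}\log(k/\varepsilon))$ dimensions nearly preserves all $k$ scores for most inputs. A histogram rule in the projected space then has regret at most $\varepsilon$, for every $U$, at cost
$$\mathrm{poly}(d)\,(k/\varepsilon)^{O(\gamma^{-2}\log(2/\gamma))}.\tag{3}$$
The exponent depends on $\gamma$ because the winning class must be compared accurately with all its rivals.

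A learner need not identify the winner, however. It only has to earn as much utility. We will see that this is possible when each label rewards few classes. If a label rewards many classes, a linear classifier can combine their regions into a complicated set. The learner must then either find this set or obtain the same reward in another way. The next definition measures how far the second option falls short.

### 3.2 The defect of a utility matrix

Fix an integer $K\ge1$. Let the *floor* $L_y$ be the $(K+1)$th largest entry in row $y$ of $U$, counted with multiplicity. Set $L_y=0$ if $K\ge k$.

**Definition 3.1 (Defect).** The $K$th defect of $U$ is
$$\Delta_K(U)=\max_{a\in[k]}\ \max_{p\in\mathcal P_k}\Big\{\sum_yp_y\max(U_{ya},L_y)-\max_{j}\sum_yp_yU_{yj}\Big\}.\tag{4}$$
For a family $\mathcal U$ of utility matrices, put $\Delta(\mathcal U)=\lim_{K\to\infty}\sup_{U\in\mathcal U}\Delta_K(U)$.

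The defect is computed by $k$ linear programs. It is nonnegative, nonincreasing in $K$, and zero for $K\ge k$. Define the excess utilities
$$V_{yj}=(U_{yj}-L_y)_+ .$$
Each row of $V$ sums to at most $K$. By the minimax theorem, for each class $a$ there is $\lambda_a\in\mathcal P_k$ such that
$$\sum_j\lambda_{aj}U_{yj}\ \ge\ L_y+V_{ya}-\Delta_K(U)\qquad\text{for all }y.\tag{5}$$

Given an estimate $\hat p:S\to\mathcal P_k$ and an accuracy $\varepsilon$, we define a classifier $\hat\phi_U$ as follows. At the input $x$, simulate $n=\lceil100K/\varepsilon^2\rceil$ independent labels $l_1,\dots,l_n$ from $\hat p(x)$. Let $\hat a$ be the smallest class $j$ maximizing $\sum_iV_{l_ij}$. Output a class drawn from $\lambda_{\hat a}$.

**Theorem 3.1.** *Let $K\ge1$, $\gamma\in(0,1]$ and $\varepsilon,\delta\in(0,1/2]$. There is an SQ algorithm, which is not given a utility matrix, with the following property. For every distribution on $S\times[k]$, with probability at least $1-\delta$ it returns $\hat p$ such that*
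$$E[U_{Y\hat\phi_U(X)}]\ \ge\ \mathrm{OPT}_\gamma(U)-\Delta_K(U)-\varepsilon\tag{6}$$
*holds simultaneously for all $U\in[0,1]^{k\times k}$. Its complexity is at most*
$$\mathrm{poly}\big(d,\log(1/\delta)\big)\ k^{O(K/\varepsilon^2)}\exp\Big\{O\Big(\gamma^{-1}\sqrt{K/\varepsilon}\,\log(K/\varepsilon)\Big)\Big\}.\tag{7}$$
*When it is run on independent observations, its sample size and number of arithmetic operations obey the same bound. If a single $U$ is given in advance, a variant attains (6) for that matrix with $k^{O(\sqrt{K/\varepsilon})}$ in place of $k^{O(K/\varepsilon^2)}$.*

The next theorem shows that the defect cannot be avoided, even when $U$ is known. For $A\subset[k]$, let $U_A$ be the submatrix with rows and columns in $A$.

**Theorem 3.2.** *There are absolute constants $c_0,\gamma_0>0$ such that the following holds. Let $\gamma\le\gamma_0$ and $\eta>0$, and let $K$ be sufficiently large in terms of $\gamma$ and $\eta$. For every $U\in[0,1]^{k\times k}$ with $k>K$, there is a set $A$ of between $K$ and $K^2$ classes with the property below. If $k\le K^2$, then $A=[k]$.*

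*For every SQ algorithm for $U_A$ of complexity at most*
$$K^{c_0\gamma^{-2/3}/\log(1/\gamma)},$$
*there are a distribution in dimension $d\le\gamma^{-2/3}\log K$ and admissible answers under which the regret exceeds $\Delta_K(U)-\eta$ with probability at least $2/3$.*

A family $\mathcal U$ is *closed under deleting classes* if $U\in\mathcal U$ implies $U_A\in\mathcal U$ whenever $|A|\ge2$. Call $\beta>0$ *attainable* for $\mathcal U$ if there are a constant $C$ and a function $F$ with the following property. For all $U\in\mathcal U$, $\gamma$ and $d$, some SQ algorithm of complexity $F(\gamma)(kd)^C$ has regret at most $\beta$, with probability at least $1/2$, under every distribution. Our main result is the following.

**Theorem 3.3.** *Let $\mathcal U$ be a family of utility matrices that is closed under deleting classes.*

*(a) Every $\beta>\Delta(\mathcal U)$ is attainable. One can take $F(\gamma)=2^{C/\gamma}$, and the running time obeys the same bound.*

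*(b) No $\beta\in(0,\Delta(\mathcal U))$ is attainable, for any function $F$.*

*The same threshold holds if the margin is set to $\gamma=1/\log_2k$ and the complexity is required to be polynomial in $k$ and $d$.*

By (3) and Theorem 3.2, the best exponent below the threshold is $\gamma^{-\Theta(1)}$ as $\gamma\to0$. Above the threshold, the exponent in (7) is free of $\gamma$ but depends on $\varepsilon$. Some dependence of this kind is necessary even for equal costs.

**Theorem 3.4.** *Let $U$ be the identity, let $r\ge2$ be an integer, and let $\gamma\le1/(2r^{3/2})$. Let $k$ be sufficiently large in terms of $r$. For every SQ algorithm of complexity at most $k^{r/4}$, there are a distribution in dimension $d\le k$ and admissible answers under which the regret exceeds $4^{-r}$ with probability at least $2/3$.*

Thus, for equal costs and small margins, the best exponent of $k$ at regret $\varepsilon$ lies between constant multiples of $\log(1/\varepsilon)$ and $\varepsilon^{-1/2}$.

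### 3.3 Consequences for the weighted RSVM

Since $\omega_s(u)\ge I(u\ge1)$, we have $\mathrm{OPT}_{\gamma,s}\ge\mathrm{OPT}_\gamma$. Both lower bounds therefore apply to the RSVM benchmark (2). The upper bound carries over in the Fisher consistent range of $s$.

**Corollary 3.1.** *Let $s\in[-1/(k-1),0]$, and run the algorithm of Theorem 3.1 with margin $\varepsilon\gamma$. With probability at least $1-\delta$, for all $U\in[0,1]^{k\times k}$,*
$$E[U_{Y\hat\phi_U(X)}]\ \ge\ \mathrm{OPT}_{\gamma,s}(U)-\Delta_K(U)-2\varepsilon-K|s|.$$

The last term is zero for ψ-learning and equals $K/(k-1)$ at the recommended truncation. The comparison is with the global optimum of the nonconvex criterion.

## 4. ESTIMATION VIA ITERATIVE CALIBRATION

We construct $\hat p$ so that its residuals are nearly uncorrelated with low degree polynomials in $x$ and $\hat p(x)$. The iteration is a form of multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022b), and the way we use it follows Gopalan et al. (2023). The new ingredient is Lemma 4.2, which shows that a degree independent of $k$ suffices.

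A *monomial of order $(R,M)$* is a function on $S\times\mathcal P_k$ of the form
$$H(x,p)=p_{l_1}\cdots p_{l_r}\,(u_1^Tx)\cdots(u_m^Tx),\qquad 0\le r\le R,\quad0\le m\le M,\quad\|u_i\|\le1.$$
A function has order $(R,M)$ and *weight* $\Lambda$ if it is a linear combination of such monomials whose absolute coefficients sum to at most $\Lambda$. Under multiplication, orders add and weights multiply. For a current estimate $p(\cdot)$, write
$$\mathrm{res}_y(H)=E\big[\{I(Y=y)-p_y(X)\}\,H(X,p(X))\big].$$

Let $\tilde x=(x,(1-\|x\|^2)^{1/2})$. Given $R$, $M$ and $\alpha\in(0,1)$, put $\tau=2^{-M}\alpha/3$ and $B=\lceil\tau^{-2}\log(4/(\tau^2\delta))\rceil$. Start from the uniform estimate and repeat the following steps.

1. For each $m\le M$, draw $B$ independent tuples $(z_1,\dots,z_m)$ of independent $N(0,I_{d+1})$ vectors. For each tuple and each $(l_1,\dots,l_r)$ with $r\le R$, form the probe
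$$\xi(x,p)=p_{l_1}\cdots p_{l_r}\prod_{i=1}^m\mathrm{sign}(z_i^T\tilde x).$$
2. Query $\mathrm{res}_y(\xi)$ with tolerance $\tau/2$ for every $y$ and every probe. If all answers are at most $3\tau/2$ in absolute value, stop and return $\hat p=p$.
3. Otherwise take a pair $(y,\xi)$ that violates this bound. Replace $p(x)$ by the Euclidean projection of $p(x)\pm\tau\xi(x,p(x))e_y$ onto $\mathcal P_k$, using the sign of the answer. Here $e_y$ is the $y$th coordinate vector.

The estimate is stored as its list of updates, which are replayed at a new input.

**Lemma 4.1.** *The algorithm makes at most $\tau^{-2}$ updates. With probability at least $1-\delta/2$, its output satisfies $|\mathrm{res}_y(H)|\le\alpha\Lambda$ for all $y$, all $\Lambda$, and all $H$ of order $(R,M)$ and weight $\Lambda$.*

**Lemma 4.2.** *Let $\varepsilon_0\in(0,1/2]$ and $D=\lceil(4K/\varepsilon_0)^{1/2}\rceil$. There is an integer $N=O(\gamma^{-1}\log(K/\varepsilon_0))$ with the following property. Let $\mathbf f\in\mathcal F$, let $V\in[0,1]^{k\times k}$ have row sums at most $K$, and put $q_j=\sum_yp_yV_{yj}$. There are functions $G_1,\dots,G_k\ge0$ of order $(2D,2DN)$ and weight $\Lambda_0=(15k\,5^N)^{2D}$ such that, for all $(x,p)$,*
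$$G_j(x,p)\ge1-\varepsilon_0\quad\text{whenever }g_j(x)\ge\gamma,\tag{8}$$
$$\sum_jq_jG_j(x,p)\le\max_jq_j+\varepsilon_0.\tag{9}$$

The function $G_j$ need not approximate the indicator that class $j$ wins, and it can be near one for many losing classes. It is small once the classes ranked above $j$ carry a little predicted utility, and this is enough for (9). The idea is related in spirit to the reduction to short lists of labels that Cohen et al. (2025) used to study sample complexity.

For Theorem 3.1 we take
$$\varepsilon_0=\varepsilon/5,\qquad R=\max(2D,n),\qquad M=2DN,\qquad\alpha=\varepsilon_0/(k^{R+2}\Lambda_0).\tag{10}$$
If $U$ is known, we take $R=2D$ and let $\hat a=\hat a(p)$ be the smallest maximizer of $q_j$, so that no labels are simulated. In that case we also add the probes $\xi(x,p)=V_{y\hat a(p)}$, $y\in[k]$, in Step 1.

## 5. EXAMPLES

In each example, the family consists of the matrices described, for all $k$, together with their submatrices $U_A$.

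**Example 1 (A few cheap mistakes).** Suppose that each row of $U$ has at most $K$ entries above its minimum, for a fixed $K$. Then $\max(U_{ya},L_y)=U_{ya}$, so $\Delta_K(U)=0$ and the threshold is zero. This covers equal costs, equal costs with one entry lowered, and the class weights of Wu et al. (2010). The utility patterns in the simulations of Liu et al. (2010) are also of this type.

**Example 2 (One expensive mistake).** Let every error cost $c\in(0,1)$, except that assigning class 1 to label 2 costs 1. This might describe a missed diagnosis of one serious disease. Let the utility be one minus the cost.

For $K\le k-2$, every floor equals $1-c$, and only $a=1$ can give a positive value in (4). That value is
$$\min\Big\{(1-c)p_2,\ c\big(p_1-\max_{j\ne1}p_j\big)\Big\}\le\min\{(1-c)p_2,\ c(1-2p_2)\},$$
with equality when $p_1+p_2=1$. The maximum occurs at $p_2=c/(1+c)$, so
$$\Delta(\mathcal U)=\frac{c(1-c)}{1+c}.$$
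If one mistake costs twice as much as the others, the threshold is $1/6$. Together with Example 1, this gives an asymmetry between rewards and penalties that does not depend on any surrogate loss.

**Example 3 (Grouped classes).** Let the classes form at most $m$ groups, with $m\ge2$. The utility is 1 for the correct class, $\theta\in(0,1)$ for another class in the same group, and 0 otherwise.

Fix $a$, and let $t$ be the mass of $p$ outside the group of $a$. The first sum in (4) is at most $\theta+(1-\theta)p_a$, and $p_a\le1-t$. Comparing with class $a$, and with a class in the heaviest other group, bounds the value in (4) by
$$\min\{\theta t,\ 1-(1-\theta)t-\theta t/(m-1)\}.$$
With $m$ large groups of equal size, this bound is approached by taking $p_a=1-t$ and spreading $t$ evenly over the other groups. Maximizing over $t$ gives
$$\Delta(\mathcal U)=\frac{\theta(m-1)}{m-1+\theta}.$$

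**Example 4 (Ordered classes).** Let $U_{yj}=1-|y-j|/(k-1)$. Putting mass $1/2$ on each extreme label gives $\Delta_K(U)\ge1/2-K/(k-1)$. In any submatrix, a fair coin toss between the two extreme classes earns at least $1/2$ for every label. Hence $\Delta(\mathcal U)=1/2$, which is the regret already guaranteed by a rule that ignores the data.

## 6. DISCUSSION

For families closed under deleting classes, the defect (4) determines the regret that SQ algorithms can attain with an exponent free of the margin. Knowing the utility matrix during training does not lower this threshold. The proof also suggests how to turn a utility matrix into training weights: subtract a floor from each row, learn with the sparse remainder, and restore the floor through (5).

Our results have several limitations. The algorithm is exponential in $1/\gamma$, its exponents are large, and its output is not a linear classifier. The lower bounds concern SQ algorithms only. Like parities, the hard distributions have algebraic structure that other algorithms can exploit, and it remains open whether the same threshold holds for all algorithms under a standard hardness assumption. Finally, although the threshold is exact, the exponents on its two sides are not.

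## APPENDIX

**Proof of Lemma 4.1.** At an update, the chosen residual exceeds $\tau$ in absolute value and has the sign of the answer. Projection onto $\mathcal P_k$ does not increase the distance to $e_Y$. Hence $E\|e_Y-p(X)\|^2$, which starts below 1, decreases by at least $2\tau^2-\tau^2$. There are therefore at most $\tau^{-2}$ updates. This remains true with the additional probes used for a known $U$.

Fix a round and a choice of $y$, $(l_1,\dots,l_r)$ and $m$. Let $\mu(z)\in[-1,1]$ be the residual of the corresponding probe, as a function of $z=(z_1,\dots,z_m)$. If $P_z(|\mu(z)|>2\tau)>\tau^2$ for some such choice, the algorithm stops in this round with probability at most $e^{-B\tau^2}$. There are at most $2\tau^{-2}$ rounds. So with probability at least $1-\delta/2$, the output satisfies $E_z\mu(z)^2\le5\tau^2$ for every choice.

For a standard normal vector $z_i$, we have $E[\mathrm{sign}(z_i^T\tilde x)z_i]=(2/\pi)^{1/2}\tilde x$. Pad each $u_i$ with a zero. For the monomial $H$ with these indices and directions $u_i$, the Cauchy–Schwarz inequality gives
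$$|\mathrm{res}_y(H)|=(\pi/2)^{m/2}\Big|E_z\Big[\mu(z)\prod_{i=1}^mu_i^Tz_i\Big]\Big|\le(\pi/2)^{m/2}\sqrt5\,\tau\le\alpha.$$
The claim follows by linearity. □

**Proof of Lemma 4.2.** We use two standard facts about polynomials.

First, a polynomial of degree $m$ that is bounded by 1 on $[-1,1]$ is bounded by $(1+\sqrt2)^m$ on the complex unit circle, by Bernstein's inequality for ellipses. Its absolute coefficients therefore sum to at most $(m+1)(1+\sqrt2)^m\le5^m$.

Second, put $\eta=\varepsilon_0/(4D^2)$. There is a polynomial $W:[-1,1]\to[0,1]$ of degree $N=O(\gamma^{-1}\log(1/\eta))$ with $W\le\eta$ on $[-1,-\gamma/5]$ and $W\ge1-\eta$ on $[0,1]$ (see Diakonikolas et al., 2010). To construct it, take the piecewise linear function that rises from $1/4$ to $3/4$ on $[-\gamma/5,0]$ and is constant elsewhere. By Jackson's theorem, it is within $1/8$ of a polynomial of degree $O(1/\gamma)$. Compose that polynomial with $u\mapsto P(\mathrm{Bin}(m,u)>m/2)$ for $m=O(\log(1/\eta))$.

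*Pairwise comparisons.* For $l\ne j$, let $a_{lj}(x)=W(\{f_l(x)-f_j(x)\}/5)$ if $|b_l-b_j|\le3$. Otherwise let $a_{lj}$ be the constant $I(b_l>b_j)$. In both cases $0\le a_{lj}\le1$, and
$$a_{lj}\ge1-\eta\ \text{ if }f_l\ge f_j,\qquad a_{lj}\le\eta\ \text{ if }f_l\le f_j-\gamma.$$
When $|b_l-b_j|\le3$, the function $(f_l-f_j)/5$ has weight 1. Hence every $a_{lj}$ has order $(0,N)$ and weight $5^N$.

*Weighted ranks.* Since $\sum_lq_l\le K$, the function
$$r_j(x,p)=\frac1K\sum_{l\ne j}q_l\,a_{lj}(x)=\sum_yp_y\,\frac1K\sum_{l\ne j}V_{yl}\,a_{lj}(x)$$
takes values in $[0,1]$. It has order $(1,N)$ and weight $k5^N$.

Let $\Phi$ be the Fejér polynomial of degree $D-1$, defined by $\Phi(\sin^2\theta)=\{\sin(D\theta)/(D\sin\theta)\}^2$. Then $\Phi(0)=1$ and $0\le\Phi(t)\le\min\{1,1/(D^2t)\}$ on $(0,1]$. Markov's inequality for polynomials gives $|\Phi'|\le2D^2$ on $[0,1]$. Define
$$G_j=\Phi(r_j)^2.$$
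This is a polynomial of degree at most $2D$ in $2r_j-1$, bounded by 1 on $[-1,1]$. Since $2r_j-1$ has weight $3k5^N$, the function $G_j$ has the stated order and weight.

*Proof of (8).* If $g_j(x)\ge\gamma$, then $r_j\le\eta$. Hence $G_j\ge1-4D^2\eta=1-\varepsilon_0$.

*Proof of (9).* Fix $(x,p)$ and number the classes so that $f_1(x)\ge\dots\ge f_k(x)$. Put $t_0=0$ and $t_j=q_1+\dots+q_j$. Then $r_j\ge(1-\eta)t_{j-1}/K\ge t_{j-1}/(2K)$. Therefore $G_j\le h(t_{j-1})$, where
$$h(t)=\min\big\{1,\ (2K/(D^2t))^2\big\},\qquad h(0)=1.$$
The function $h$ is nonincreasing, and its integral over $(0,\infty)$ is $4K/D^2\le\varepsilon_0$. Consequently,
$$\sum_jq_jG_j\le\sum_jq_jh(t_j)+\sum_jq_j\{h(t_{j-1})-h(t_j)\}\le\varepsilon_0+\max_jq_j.$$
Here the first sum is a lower Riemann sum for the integral, and the nonnegative differences in the second sum add up to at most 1. □

**Proof of Theorem 3.1.** Use the parameters (10), and assume the event in Lemma 4.1. This event does not involve $U$ or $\mathbf f$. Fix both, and evaluate $q_j$ and $G_j$ at $(X,\hat p(X))$. We have
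$$E\sum_j(V_{Yj}-q_j)G_j=\sum_{y,j}V_{yj}\,\mathrm{res}_y(G_j)\le k^2\Lambda_0\alpha\le\varepsilon_0.$$
Combining this with (8) and (9),
$$E\sum_jV_{Yj}I(g_j\ge\gamma)\le E\sum_jV_{Yj}G_j+\varepsilon_0\le E\max_jq_j+3\varepsilon_0.\tag{11}$$

Let $\hat q_j=n^{-1}\sum_iV_{l_ij}$ be the average over the simulated labels. Given $X$, it has mean $q_j$ and variance at most $q_j/n$. Hence
$$E\big[\max_jq_j-q_{\hat a}\big]\le2E\max_j|\hat q_j-q_j|\le2\Big\{E\sum_j(\hat q_j-q_j)^2\Big\}^{1/2}\le2\sqrt{K/n}\le\varepsilon_0.$$
Next, $E[V_{Y\hat a}-q_{\hat a}]=\sum_y\mathrm{res}_y(H_y)$, where
$$H_y(p)=\sum_{l\in[k]^n}V_{y\hat a(l)}\,p_{l_1}\cdots p_{l_n}$$
has order $(n,0)$ and weight $k^n$. Thus $|E[V_{Y\hat a}-q_{\hat a}]|\le k^{n+1}\alpha\le\varepsilon_0$. For a known $U$, we have $q_{\hat a}=\max_jq_j$, and the additional probes give $|E[V_{Y\hat a}-q_{\hat a}]|\le2k\tau\le\varepsilon_0$.

In both cases $E[V_{Y\hat a}]\ge E\max_jq_j-2\varepsilon_0$. By (5) and (11),
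$$E[U_{Y\hat\phi_U(X)}]\ge E\Big[L_Y+\sum_jV_{Yj}I(g_j\ge\gamma)\Big]-\Delta_K(U)-\varepsilon.\tag{12}$$
The expression in brackets is at least $\sum_jU_{Yj}I(g_j\ge\gamma)$, because $L_Y\ge0$ and at most one indicator is nonzero. Taking the supremum over $\mathbf f$ proves (6).

The number of queries, the inverse tolerance and the time to evaluate a query are polynomial in $d$, $k^R$, $2^M$, $1/\alpha$ and $\log(1/\delta)$. With (10), this gives (7) and its variant. By Hoeffding's inequality, a fresh sample of polynomial size in each round answers all queries with total failure probability at most $\delta/2$. □

**Proof of Corollary 3.1.** We first check that $\sum_j\omega_s(g_j/\gamma)\le1$. Let $u\ge0$ be the largest of the numbers $g_j/\gamma$. All the others are at most $-u$, so they contribute nothing if $u\ge|s|$. If $u<|s|$, the sum is at most
$$\frac{(|s|+u)+(k-1)(|s|-u)}{1+|s|}\le\frac{k|s|}{1+|s|}\le1.$$
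Moreover, $\omega_s(t)\le I(t\ge\varepsilon)+\varepsilon I(t>0)+|s|$ for all $t$. Using $U_{yj}\le L_y+V_{yj}$, we obtain
$$\sum_jU_{yj}\,\omega_s(g_j/\gamma)\le L_y+\sum_jV_{yj}I(g_j\ge\varepsilon\gamma)+\varepsilon+K|s|.$$
Now apply (12) with margin $\varepsilon\gamma$. □

Both lower bounds use the following form of the argument of Blum et al. (1994).

**Lemma A.1.** *Let $P_0$ and $P_\sigma$, $\sigma\in\Sigma$, be distributions such that $\sum_\sigma(E_\sigma\Psi-E_0\Psi)^2\le\Gamma$ for every query $\Psi$. Suppose that every classifier has expected utility at most $v_0$ under $P_0$. If $T\ge1$ and $6\Gamma T^3\le|\Sigma|$, then for every SQ algorithm of complexity $T$ there are a $\sigma$ and admissible answers under which the output has $P_\sigma$-utility at most $v_0+1/T$ with probability at least $2/3$.*

*Proof.* Fix the random choices of the algorithm, and answer each query with its $P_0$-mean. This determines at most $T$ queries and an output $\phi$. Treat $(x,y)\mapsto E[U_{y\phi(x)}]$ as one more query. For each of these queries, at most $\Gamma T^2$ indices $\sigma$ have $|E_\sigma\Psi-E_0\Psi|>1/T$. In total at most $2\Gamma T^3\le|\Sigma|/3$ indices are excluded.

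Averaging over the random choices gives a $\sigma$ that is excluded with probability at most $1/3$. Under $P_\sigma$, answer with the $P_0$-mean whenever this is admissible, and with the true mean otherwise. □

**Proof of Theorem 3.2.** We hide a periodic structure in unknown directions, an idea used in different forms by Klivans and Sherstov (2007), Diakonikolas et al. (2017), Bruna et al. (2021) and Tiegel (2024). Here the structure is a random modular lattice, obtained by averaging as in Loeliger (1997). The distance between lattice points supplies a margin that does not shrink as $K$ grows.

Put $c_1=10^{-4}$ and
$$m=\big\lfloor(c_1/(16\gamma))^{2/3}\big\rfloor,\qquad r=\lfloor\log K/\log(m+1)\rfloor,\qquad\rho=e^{-mr/240}.$$
Choose $\gamma_0$ so that $m\ge200$. Let $Q$ be a prime in $[e^{r/200},2e^{r/200}]$. Congruences are modulo $Q$. Asymptotic notation refers to $K\to\infty$ with $m$ fixed, and is uniform in $U$.

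*Step 1: The lattice.* For large $r$, there are $h,h'\in\mathbb Z_Q^r$ with two properties.

(i) Every nonzero $\zeta\in\mathbb Z^r$ with $h^T\zeta\equiv0$ has $\|\zeta\|^2>c_1r$.

(ii) For every nonzero $(t,t')\in\mathbb Z_Q^2$, at least $r/2$ of the angles $\theta_u=2\pi(th_u+t'h'_u)/Q$, $u\in[r]$, satisfy $|\cos2\theta_u|\le\sqrt3/2$. We call these angles *good*.

To see this, choose $h$ and $h'$ independently and uniformly. The number of integer vectors with $\|\zeta\|^2\le c_1r$ is at most
$$e^{10c_1r}\Big(\sum_{j\in\mathbb Z}e^{-10j^2}\Big)^r\le e^{0.0011r}.$$
For large $r$, each nonzero one is nonzero modulo $Q$, so it satisfies $h^T\zeta\equiv0$ with probability $1/Q$. Thus (i) fails with probability $o(1)$.

For fixed $(t,t')\ne0$, the angles are independent. Each is good with probability $2/3+o(1)\ge0.6$. By Hoeffding's inequality, (ii) fails with probability at most $Q^2e^{-r/50}=o(1)$.

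*Step 2: The hidden directions.* There is a set $\Sigma$ of $\lfloor1/\rho\rfloor$ matrices in $\{\pm1\}^{r\times m}$ such that any two distinct members satisfy $|\sigma_u^T\sigma'_u|\le m/2$ in at least $3r/4$ rows $u$. Indeed, a uniformly random pair fails with probability at most $2^r(2e^{-m/8})^{r/4}\le e^{-mr/40}$, and there are at most $e^{mr/120}$ pairs.

Let $x$ be uniform on $\{\pm1\}^{r\times m}$. For $\sigma\in\Sigma$, define $z\in\mathbb Z^r$ by $z_u=\sigma_u^Tx_u$. For an angle vector $\theta$ from (ii), put $\chi_{\sigma,\theta}=\exp(\mathrm i\,\theta^Tz)$. If $\sigma_u$ and $\sigma'_u$ agree in $\nu_u$ places, then
$$E\big[\chi_{\sigma,\theta}\overline{\chi_{\sigma',\theta'}}\big]=\prod_u\cos^{\nu_u}(\theta_u-\theta'_u)\cos^{m-\nu_u}(\theta_u+\theta'_u).$$
When $\theta_u$ is good,
$$|\cos(\theta_u-\theta'_u)\cos(\theta_u+\theta'_u)|=\tfrac12|\cos2\theta_u+\cos2\theta'_u|\le\tfrac{2+\sqrt3}4\le e^{-1/15}.$$
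For $\sigma\ne\sigma'$, at least $r/4$ rows have a good $\theta_u$ and $m/4\le\nu_u\le3m/4$. Hence
$$\big|E[\chi_{\sigma,\theta}\overline{\chi_{\sigma',\theta'}}]\big|\le\rho.\tag{13}$$
Good angles also satisfy $\cos^2\theta_u\le e^{-1/15}$. So for any rows $u,u'$ and large $r$,
$$\big|E[\chi_{\sigma,\theta}\mid x_u,x_{u'}]\big|\le e^{-m(r/2-2)/30}\le\rho.\tag{14}$$

*Step 3: The distributions.* Under $P_0$, let $x$ and an index $\ell\in\mathbb Z_Q$ be independent and uniform. Let $P_\sigma$ be $P_0$ conditioned on the event $\{h^Tz\equiv0,\ h'^Tz\equiv\ell\}$. Fourier inversion shows that $Q^2$ times the indicator of this event is $1+H_\sigma$, where
$$H_\sigma=\sum_{(t,t')\ne0}e^{-2\pi\mathrm it'\ell/Q}\,\chi_{\sigma,\theta(t,t')}.$$
Put $\kappa=Q^2\rho$, which is exponentially small in $r$. By (14),
$$|E_0[H_\sigma\mid\ell,x_u,x_{u'}]|\le\kappa.\tag{15}$$
In particular the event has positive probability, and $P_\sigma$ has density $(1+H_\sigma)/(1+E_0H_\sigma)$ with respect to $P_0$.

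The Gram matrix of the $H_\sigma$ under $P_0$ has diagonal entries at most $Q^4$. By (13), its other entries are at most $Q^4\rho$ in absolute value. Its largest eigenvalue is therefore at most $2Q^4$. For any function $\Psi(x,\ell)$ with values in $[-1,1]$, it follows that $\sum_\sigma(E_0[\Psi H_\sigma])^2\le2Q^4$. Since $|E_\sigma\Psi-E_0\Psi|\le2|E_0[\Psi H_\sigma]|+2\kappa$, we obtain
$$\sum_\sigma(E_\sigma\Psi-E_0\Psi)^2\le16Q^4+8|\Sigma|\kappa^2\le24Q^4.\tag{16}$$

We record two more consequences of (15). First, each value of $\ell$ has $P_\sigma$-probability $(1+o(1))/Q$, uniformly. Second, the variables $z_u^2-m$ are independent and centered under $P_0$, and are bounded by $m^2$. Therefore
$$E_\sigma(\|z\|^2-mr)^2\le2m^4(r+r^2\kappa)=O(r).$$
Let $Z$ be the set of $\zeta\in\{-m,-m+2,\dots,m\}^r$ with $h^T\zeta\equiv0$ and $|\|\zeta\|^2-mr|\le c_1r/4$. Chebyshev's inequality gives $P_\sigma(z\in Z)=1-o(1)$. Also, $|Z|\le(m+1)^r\le K$.

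*Step 4: The labels.* Let $(a,p)$ attain the maximum in (4), and put $v=\max_j\sum_yp_yU_{yj}$. For each $y$, fix a set $J(y)$ of $K$ classes $j$ with $U_{yj}\ge L_y$. Draw labels $y_\ell$, $\ell\in\mathbb Z_Q$, independently from $p$. If $k\le K^2$, let $A=[k]$. Otherwise let
$$A=\{a\}\cup\bigcup_\ell\big(\{y_\ell\}\cup J(y_\ell)\big),$$
which has between $K$ and $1+Q(K+1)\le K^2$ elements.

In both cases $A$ is given by a list of at most $K^2$ entries, each depending on at most one $y_\ell$. For each entry, condition on that label and apply Hoeffding's inequality to the others, with deviation $Q^{-1/3}$. Since $Q$ grows as a power of $K$, a union bound applies. One more use of Hoeffding's inequality shows that we can fix labels satisfying both
$$\max_{j\in A}\frac1Q\sum_\ell U_{y_\ell j}\le v+o(1),\qquad\frac1Q\sum_\ell\max(U_{y_\ell a},L_{y_\ell})\ge v+\Delta_K(U)-o(1).\tag{17}$$

The observed pair is $X=x/\sqrt{mr}$ and $Y=y_\ell$. The dimension is $mr\le\gamma^{-2/3}\log K$. Under $P_0$, the label is independent of $X$. By (17), every classifier with values in $A$ then has utility at most $v+o(1)$.

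*Step 5: A linear classifier with margin $\gamma$.* Under $P_\sigma$, the label equals $y(z)$, where $y(\zeta)=y_{h'^T\zeta}$. Let $Z'$ consist of those $\zeta\in Z$ with $U_{y(\zeta)a}<L_{y(\zeta)}$. Since $|Z'|\le K$, we can greedily assign distinct classes $j(\zeta)\in J(y(\zeta))$ to the points of $Z'$. None of them equals $a$, by the definition of $Z'$. Define scores that are affine in $X$ by
$$f_{j(\zeta)}=\zeta^Tz-\tfrac12\|\zeta\|^2=\tfrac12\big(\|z\|^2-\|z-\zeta\|^2\big),\qquad f_a=\tfrac12mr-\tfrac14c_1r,$$
and give all other classes the score 0.

Let $z\in Z$. By (i), every $\zeta\in Z'$ other than $z$ has $f_{j(\zeta)}\le mr/2-3c_1r/8$. If $z\in Z'$, then $f_{j(z)}\ge mr/2-c_1r/8$. So the winner is $j(z)$ when $z\in Z'$, and it is $a$ otherwise. In both cases its margin is at least $c_1r/8$, and its utility is at least $\max(U_{Ya},L_Y)$.

As a function of $X$, the score $f_{j(\zeta)}$ has a coefficient vector of norm $\sqrt{mr}\,\sqrt m\,\|\zeta\|\le2m^{3/2}r$. Dividing all scores by $2m^{3/2}r$ gives a member of $\mathcal F$ whose margin on $Z$ is at least $c_1/(16m^{3/2})\ge\gamma$. By Step 3 and (17), under every $P_\sigma$,
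$$\mathrm{OPT}_\gamma(U_A)\ge v+\Delta_K(U)-o(1).$$

*Step 6: Conclusion.* Take $T=e^{mr/1000}$ and $\Gamma=24Q^4$. Since $m\ge200$, for large $r$ we have
$$6\Gamma T^3\le2304\,e^{r/50+3mr/1000}\le\lfloor e^{mr/240}\rfloor=|\Sigma|.$$
By (16) and Lemma A.1, every algorithm of complexity $T$ has regret at least $\Delta_K(U)-o(1)$ under some $P_\sigma$, with probability at least $2/3$. Finally, $T\ge K^{m/(2000\log(m+1))}$ for large $K$. This is at least $K^{c_0\gamma^{-2/3}/\log(1/\gamma)}$ for an absolute constant $c_0>0$. □

**Proof of Theorem 3.3.** For (a), choose $K$ and $\varepsilon$ with $\sup_{U\in\mathcal U}\Delta_K(U)+\varepsilon\le\beta$, and apply Theorem 3.1. When $\gamma=1/\log_2k$, the factor $2^{C/\gamma}$ equals $k^C$.

For (b), suppose that $\beta$ is attainable with $C$ and $F$. Put $\eta=(\Delta(\mathcal U)-\beta)/2$. Fix $\gamma\le\gamma_0$ so small that the exponent in Theorem 3.2 exceeds $2C+1$. For every $K$, some $U\in\mathcal U$ has $\Delta_K(U)>\beta+\eta$, and necessarily $k>K$. The matrix $U_A$ of Theorem 3.2 belongs to $\mathcal U$. For large $K$, the assumed algorithm for it has complexity at most
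$$F(\gamma)\big(K^2\gamma^{-2/3}\log K\big)^C\le K^{2C+1}.$$
Its regret therefore exceeds $\beta$ with probability at least $2/3$, a contradiction.

The same argument covers the margin $1/\log_2|A|$. This margin is below the fixed $\gamma$ for large $K$, and lowering the margin can only increase the benchmark (1). □

**Proof of Theorem 3.4.** Let $\nu$ be the largest integer with $r2^\nu+1\le k$. Use a class $0$ and classes $(u,a)\in[r]\times\mathbb Z_2^\nu$. Any remaining classes never occur as labels. Let $a_1,\dots,a_r$ be independent and uniform in $\mathbb Z_2^\nu$, and let $X=r^{-1/2}\sum_ue_{(u,a_u)}$. Under $P_0$, given $X$, the label is uniform on $\{0,(1,a_1),\dots,(r,a_r)\}$. Every classifier then has utility at most $1/(r+1)$.

For $\sigma\in\Sigma=(\mathbb Z_2^\nu\setminus\{0\})^r$, the bits $\pi_u=\sigma_u^Ta_u\bmod2$ are independent and uniform. Let $P_\sigma$ have density $1+H_\sigma$ with respect to $P_0$, where
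$$H_\sigma=(-1)^{\pi_1+\dots+\pi_r}\{I(Y=0)-I(Y=(r,a_r))\}.$$
The $H_\sigma$ are orthogonal under $P_0$ and have norm at most 1. By Bessel's inequality, Lemma A.1 applies with $\Gamma=1$. For large $k$ we have $|\Sigma|\ge(k/(4r))^r$, so we may take $T=k^{r/4}$.

Give class $(u,a)$ the score $\{1-(u-1)/r\}X_{(u,a)}$ if $\sigma_u^Ta\equiv1\pmod2$, and the score 0 otherwise. Give class 0 the constant score $r^{-3/2}/2$, and the remaining classes the score 0. The winner is $(u,a_u)$ for the first $u$ with $\pi_u=1$, and it is class 0 if there is no such $u$. Its margin is at least $r^{-3/2}/2\ge\gamma$.

Under $P_\sigma$, this winner is correct with probability $2/(r+1)$ when $\pi_1=\dots=\pi_{r-1}=0$, and with probability $1/(r+1)$ otherwise. Hence
$$\mathrm{OPT}_\gamma(U)\ge\frac{1+2^{1-r}}{r+1}\ge\frac1{r+1}+2\cdot4^{-r}.$$
Since $1/T<4^{-r}$ for large $k$, Lemma A.1 completes the proof. □
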